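# Variational Search Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational search distributions (VSD) learn a generative model of rare, desirable designs by fitting it to a surrogate target in reverse Kullback–Leibler (KL) divergence and evaluating its samples. The method's Gaussian process guarantee assumes that the model can represent every surrogate target. We ask whether VSD still explores without this assumption, and show that it can fail with any model of sub-exponential size. For each such model there is a landscape with a linear kernel on which VSD learns nothing from exponentially many evaluations, although the model can represent the true target up to vanishing error. The property that makes the VSD objective optimistic is convexity of the variational family. The forward KL divergence behaves differently. With a mean-field model, it learns every landscape with interactions of order $r$ at the rate $\widetilde{\mathcal O}(T^{-1/r})$, and this exponent is sharp. In particular, it solves our hard instances with polynomially many evaluations.

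## 1 Introduction

We study active generation, introduced by Steinberg et al. (2025). The task is to learn a generative model of designs whose fitness exceeds a threshold, using rounds of black-box evaluations. The designs are typically sequences, such as proteins, and are far too numerous to list. The model is both the output of the procedure and the source of its next experiments.

This double role makes approximation error unusually important. If the model omits a set of designs, they are not measured, and the evidence that would correct the omission may never arrive. Steinberg et al. exclude this possibility by assuming that every intermediate target belongs to the variational family (their Assumption E.3). Under that assumption VSD coincides with its forward-KL counterpart, conditioning by adaptive sampling (CbAS; Brookes et al., 2019). The choice of divergence that defines VSD therefore plays no part in its guarantee.

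We ask: *if the generator can represent the final answer but not the intermediate uncertainty, does it still collect the data needed to find that answer?* Our contributions are: (1) we prove that VSD can be trapped for exponentially long with any generator of sub-exponential size; (2) we characterize the families for which its objective is optimistic; (3) we prove polynomial rates with sharp exponents for forward-KL search with mean-field and Markov generators, without any representability assumption; and (4) we note that posterior sampling repairs VSD for any family.

## 2 Method

We first define the problem and the two search rules, and then state our results. All proofs are in the appendices.

### 2.1 The Problem of Restricted Active Generation

Let $\mathcal X=\mathcal V^M$ with $|\mathcal V|=A\ge2$, let $p>0$ be a prior over designs, and fix a threshold $\tau$. The fitness is a Gaussian process (GP), $f\sim\mathcal{GP}(\mu,k)$. Evaluating $x$ returns $y=f(x)+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

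Write $\Psi$ for the standard normal distribution function and $\mathbb E_t$ for expectation given the first $t$ rounds of data. The true and predicted probabilities that $y>\tau$ are
$$
\ell_f(x)=\Psi\big((f(x)-\tau)/\sigma\big),\qquad \ell_t(x)=\mathbb E_t\,\ell_f(x).
$$
The second is the GP probability of improvement used by VSD. The *true target* and the *surrogate target* are
$$
P_f=p\,\ell_f/Z_f,\qquad P_t=p\,\ell_t/Z_t,
$$
where $Z_f$ and $Z_t=\mathbb E_tZ_f$ are the normalizers. The desired class is rare when $Z_f$ is small.

The kernel has *order $r$* if $f-\mu$ is almost surely a sum of functions of at most $r$ sites each. Kernels of order one are *additive*. We put $v=\max_xk(x,x)/\sigma^2$ and define the maximum information gain
$$
\xi_T=\max_{x^1,\dots,x^T\in\mathcal X}\tfrac12\log\det\big(I+\sigma^{-2}[k(x^i,x^j)]_{i,j}\big).
$$
A kernel of rank $d$ has $\xi_T\le\frac d2\log(1+vT)$, and a kernel of order $r$ has $d\le(MA)^r$.

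### 2.2 Reverse and Forward Search

Fix a compact family $\mathcal Q$ of distributions on $\mathcal X$. Round $t+1$ evaluates $B\ge1$ independent samples from some $q_t\in\mathcal Q$. The evidence lower bound (ELBO) is
$$
\mathcal L_t(q)=\mathbb E_q\log\ell_t-\mathrm{KL}(q\|p)=\log Z_t-\mathrm{KL}(q\|P_t),
$$
and $\mathcal L_f$ is defined in the same way from $\ell_f$. We compare the rules
$$
\text{VSD:}\quad q_t\in\arg\max_{q\in\mathcal Q}\mathcal L_t(q),
\qquad\qquad
\text{CbAS:}\quad q_t\in\arg\min_{q\in\mathcal Q}\mathrm{KL}(P_t\|q).
$$
We count black-box evaluations and treat both optimizations as exact.

The *mean-field* family consists of all product distributions. For this family, CbAS takes the product of the marginals of $P_t$. The *Markov family of memory $j<M$* consists of all distributions $\prod_mq_m(x_m\mid x_{m-j:m-1})$. For this family, CbAS copies these conditionals from $P_t$, and so matches $P_t$ on every window of $j+1$ consecutive sites.

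### 2.3 Theoretical Analysis

**Reverse search can be trapped.** We use two definitions, for sequences of instances on $\{0,1\}^M$ with $M\to\infty$.

- The instances are *easy* if the kernel is additive and there is a design $x^*=x^*(f)$ with two properties: $P_f(x^*)\to1$, and mean-field CbAS with $B=1$ and $T=M^6$ has $q_T(x^*)\to1$. Both limits are in probability.
- A rule is *trapped for $N$ evaluations* if the following holds with probability $1-o(1)$, for any batch size. None of its first $N$ evaluations changes the posterior of $f$, and every generator fitted until then has $q_t(x^*)\le1/N$.

On an easy instance, a single point mass approximates the true target. A trapped generator stays at total variation distance $1-o(1)$ from that target.

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. For each even $M$, let $\mathcal Q$ be a family on $\{0,1\}^M$ that contains the point masses and satisfies $\log|\mathcal Q|\le e^{cM}$. Then there are easy instances, with uniform $p$ and kernel $k(x,x')=\frac2M\langle x,x'\rangle$, on which VSD is trapped for $e^{cM}$ evaluations. The same holds for every rule that chooses $q_t\in\mathcal Q$ with $\mathcal L_t(q_t)\ge\mathcal L_t(\delta_0)$, where $\delta_0$ is the point mass at the zero sequence.*

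The size condition covers any model specified by at most $e^{cM}$ bits, including finite-precision recurrent networks and transformers. By the last sentence of the theorem, an instance built for a union of families traps each of them. Remark C.1 gives a zero-mean version, and a version that survives additional uniform exploration.

For mean-field VSD there is an explicit trap with no interactions between sites at all.

**Theorem 2.2.** *For any $\Lambda=\Lambda(M)\ge M^2$ there are easy instances, with $p$ a product distribution and $f$ itself additive, on which mean-field VSD is trapped for $e^{\Lambda^2/16}$ evaluations. The prior $p$, kernel, noise level and threshold do not depend on $\Lambda$.*

In both traps, the untested candidates together carry most of the surrogate's mass. However, no member of $\mathcal Q$ can cover enough of them without also covering designs known to be poor. The next result identifies the property that rules this out.

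**Proposition 2.1.** *The optimism inequality*
$$
\mathbb E\max_{q\in\mathcal Q}\mathcal L_f(q)\le\max_{q\in\mathcal Q}\mathcal L_0(q)
$$
*holds for every GP prior if and only if $\mathcal Q$ is convex. For convex $\mathcal Q$, VSD satisfies*
$$
\mathbb E_t\Big[\mathrm{KL}(q_t\|P_f)-\min_{q\in\mathcal Q}\mathrm{KL}(q\|P_f)\Big]\le\mathbb E_{q_t}\big[\log\ell_t-\mathbb E_t\log\ell_f\big].\tag{1}
$$

The integrand on the right vanishes at designs of known fitness. With a convex family, a suboptimal generator must therefore sample informative designs. But the only convex family containing all point masses is the set of all distributions.

**Forward search explores.** Let $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ be the squared Hellinger distance.

**Theorem 2.3.** *Let $p$, $\mu$, $\tau$, $\sigma$ and $B$ be arbitrary. For $T\ge1$ and $z\in(0,1]$, put*
$$
\varepsilon_T=\frac{\xi_T\log(eT/z)}{T},\qquad \rho_T=8\,\mathbb P(Z_f<z)+\frac3T.
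$$

*(a) If the kernel has order $r\ge1$, then mean-field CbAS satisfies*
$$
\mathbb E\,h^2(P_T,P_f)\le4608\,MA\,\varepsilon_T^{1/r}+\rho_T.
$$
*Moreover, $h^2(q_T,q_f)\le M\,h^2(P_T,P_f)$, where $q_f$ is the product of the marginals of $P_f$.*

*(b) If $f-\mu$ is almost surely a sum of functions of $j+1$ consecutive sites, then CbAS with the Markov family of memory $j$ satisfies*
$$
\mathbb E\,h^2(P_T,P_f)\le128\,M^2\varepsilon_T+\rho_T.
$$

Neither $P_t$ nor $P_f$ needs to be close to the family, and the rarity level $z$ enters logarithmically. By part (b), matching the local interactions of the landscape suffices for the rate $\widetilde{\mathcal O}(1/T)$, even when the target has long-range correlations.

**Proposition 2.2.** *In each case below, and for every sufficiently large $T$, there is an instance with uniform $p$, $B=1$, $Z_f\ge A^{-M}/2$ and $\xi_T=\frac12\log(1+T)$ on which the stated bound holds.*

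*(a) For $M=r$, $A=2$ and a kernel of order $r$, mean-field CbAS has $\mathbb E\,h^2(P_T,P_f)\ge T^{-1/r}/80$.*

*(b) For $M=A$ and a kernel of order two, CbAS with the Markov family of memory one has $\mathbb E\,h^2(P_T,P_f)\ge T^{-1/(A-1)}/(80A)$.*

Part (a) shows that the exponent $1/r$ is sharp. Part (b) shows that enlarging the family can slow exploration. For pairwise landscapes over twenty amino acids, mean-field CbAS has worst-case exponent $1/2$, while the Markov family has exponent at most $1/19$.

**Posterior sampling repairs reverse search.** The standard analysis of Thompson sampling shows that the ELBO itself can be kept.

**Proposition 2.3.** *In each round, draw $\tilde f_t$ from the posterior and take $q_t\in\arg\max_{\mathcal Q}\mathcal L_{\tilde f_t}$. Put*
$$
J=-\mathbb E\max_{\mathcal Q}\mathcal L_f,\qquad D_T=\frac{8(1+v)\,\xi_T\log(A^MT)+4v}{T}.
$$
*Then, for every kernel and every compact family,*
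$$
\frac1T\sum_{t<T}\mathbb E\Big[\mathrm{KL}(q_t\|P_f)-\min_{q\in\mathcal Q}\mathrm{KL}(q\|P_f)\Big]\le\sqrt{2JD_T}+\frac{D_T}2.
$$

## 3 Related Work

We discuss guarantees for generative search first, and then work related to our techniques. Table 1 compares the closest guarantees.

Steinberg et al. (2025) prove $\mathrm{KL}(P_t\|P_f)\in\mathcal O_{\mathbb P}(t^{-1/2})$ on a fixed finite domain when every $P_t$ belongs to $\mathcal Q$. Their neural network analysis assumes a floor on all sampling probabilities. Our lower bounds concern growing sequence lengths without these assumptions, so they contradict neither result. Oliveira et al. (2026) analyze generators trained directly on utilities, under a kernel regularity assumption. Grewal et al. (2026) develop both KL directions for flow matching, and prove that the forward objective is consistent for a fixed target.

For Gibbs targets, Zhao et al. (2025) and Pedramfar and Ravanbakhsh (2026) prove logarithmic regret for algorithms that sample exact Gibbs distributions. O'Donoghue and Lattimore (2021) obtain exploration from an optimistic variational objective and leave parameterized policies to future work. Menet et al. (2025) allow inexact policies, at a cost measured by their divergence from the exact one. Theorem 2.3 has no such approximation term.

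| Result | Requirement on the generator | Guarantee |
|---|---|---|
| Steinberg et al. (2025), GP case | Represents every $P_t$ | Asymptotic KL rate $T^{-1/2}$ |
| Pedramfar and Ravanbakhsh (2026) | Samples exact Gibbs distributions | Logarithmic regret |
| Menet et al. (2025) | Close to an exact optimistic policy | Regret with an approximation term |
| Theorem 2.1, reverse KL | Sub-exponential size, contains point masses | Exponential lower bound |
| Theorem 2.3(a), forward KL | Mean-field | Squared Hellinger rate $\widetilde{\mathcal O}(T^{-1/r})$, sharp exponent |

*Table 1: Guarantees for search by sampling, and what they require of the generator.*

That reverse KL seeks modes is well known (Minka, 2005). The closest negative results are those of Phan et al. (2019) and Huang et al. (2023). They show that suitably chosen approximations to the posterior over *rewards* can cause linear bandit regret. In our setting that posterior is exact, the distribution over *designs* is fitted optimally, and the lower bound holds for every sufficiently small family that contains the point masses.

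Our transfer inequalities are related to those of Kalavasis et al. (2024) for low-degree polynomials, and of Dong and Ma (2023) for additive models with overlapping marginals. Lemma B.1 allows an arbitrary joint distribution with arbitrarily small marginals. Matching a generator's factorization to the objective is an established idea in estimation of distribution algorithms (Mühlenbein and Mahnig, 1999). Stuart and Teckentrup (2018) give Hellinger bounds for GP-averaged likelihoods.

The converse in Proposition 2.1 uses the classical link between unique projections and convexity; see Bauschke et al. (2009) for Bregman divergences. Lemma C.1 uses a standard overlap identity from spin glass theory (Talagrand, 2011). Proposition 2.3 adapts Russo and Van Roy (2014). Its counterpart for unrestricted Gibbs sampling is due to Pedramfar and Ravanbakhsh (2026).

## 4 Conclusion

We have shown that representing the true target is not enough for VSD to find it. With restricted generators, the direction of the KL divergence can decide between polynomially and exponentially many evaluations.

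Our traps are worst-case constructions, and they do not predict which method wins on a given benchmark. Our upper bounds assume a correct GP model, a fixed threshold and exact projections, and we have not optimized their dependence on $M$. It remains open which neural families explore under forward KL, and whether comparable traps exist for zero-mean stationary kernels with a uniform design prior.

## A Background

We write $H$ for Shannon entropy and $H_2$ for binary entropy, so that $H_2(a)\le a\log(e/a)\le2\sqrt a$. We write $\varphi=\Psi'$, and $\zeta$ denotes a standard normal variable.

**Gaussian process posterior.** Let $\mu_t(x)=\mathbb E_tf(x)$ and $s_t^2(x)=\mathrm{Var}_t(f(x))/\sigma^2$. Then
$$
\ell_t(x)=\Psi\bigg(\frac{\mu_t(x)-\tau}{\sigma\sqrt{1+s_t^2(x)}}\bigg).
$$
Let $X_t$ be the first design drawn from $q_t$. Discarding the other members of each batch can only increase posterior variances. The determinant identity of Srinivas et al. (2010, Lemma 5.3) therefore gives
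$$
\sum_{t<T}\log\big(1+s_t^2(X_t)\big)\le2\xi_T.\tag{2}
$$

**Gaussian inequalities.** We use the following facts from Boucheron et al. (2013). If $U$ is normal with variance $s^2$, the Poincaré inequality states that $\mathrm{Var}\,F(U)\le s^2\,\mathbb EF'(U)^2$. If $g$ is a centered Gaussian vector with $n$ coordinates of unit variance and $b=\mathbb E\max g$, then
$$
b\le\sqrt{2\log n},\qquad \mathbb P(|\max g-b|>u)\le2e^{-u^2/2}.
$$
If distinct coordinates also have correlation at most $3/4$, Sudakov's inequality gives $b\ge c_0\sqrt{\log n}$ for an absolute constant $c_0>0$.

For $u,d\ge0$ we have the elementary tail bounds
$$
\varphi(u+1)\le\Psi(-u)\le\tfrac12e^{-u^2/2},\qquad \Psi(-u-d)\le e^{-ud}\,\Psi(-u).\tag{3}
$$
Finally, for every real $u$,
$$
\varphi(u)/\Psi(u)\le\sqrt{2\log(1/\Psi(u))}.\tag{4}
$$
Indeed, the left side equals $\lambda=\mathbb E[-\zeta\mid\zeta\le u]$, and Jensen's inequality gives $e^{\lambda^2}\le\mathbb E[e^{-\lambda\zeta}\mid\zeta\le u]\le e^{\lambda^2/2}/\Psi(u)$.

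## B Theoretical Analysis for Forward Search

The ratio $P_t/q_t$ can be exponentially large. We show that uncertainty under $P_t$ nevertheless forces uncertainty under $q_t$, which (2) controls.

### B.1 Auxiliary results

In this subsection, $P$ is a positive distribution on $\mathcal X$ and $g$ maps $\mathcal X$ to a Euclidean space.

**Lemma B.1.** *Let $q$ be the product of the marginals $P_m$ of $P$. If $g$ is a sum of functions of at most $r$ sites each, then*
$$
\mathbb E_P\min(1,\|g\|^2)\le144\,MA\,\big(\mathbb E_q\min(1,\|g\|^2)\big)^{1/r}.
$$

*Proof.* Put $\delta=\mathbb E_q\min(1,\|g\|^2)$ and $\lambda=72\,\delta^{1/r}$. We may assume $\delta>0$ and $MA\lambda\le1/2$, since otherwise the claim is immediate.

Let $G=\{x:P_m(x_m)\ge\lambda\text{ for all }m\}$. Both $P(G^c)$ and $q(G^c)$ are at most $MA\lambda$. Hence $q'=q(\cdot\mid G)$ is a product distribution with $q'\le2q$, and $q'_m(a)\ge P_m(a)\ge\lambda$ on its support.

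*Removing the truncation.* We use hypercontractivity (O'Donnell, 2014, Theorem 10.21). On a product of finite probability spaces, each with atoms of mass at least $\lambda$, every real function $F$ of degree at most $r$ satisfies $\mathbb EF^4\le(9/\lambda)^r(\mathbb EF^2)^2$.

Put $u=\mathbb E_{q'}\|g\|^2$. Applying Cauchy–Schwarz to each pair of coordinates of $g$ gives $\mathbb E_{q'}\|g\|^4\le(9/\lambda)^ru^2$. Also $q'(\|g\|>1)\le2\delta$. Therefore
$$
u\le2\delta+\mathbb E_{q'}\big[\|g\|^2\mathbf 1_{\|g\|>1}\big]\le2\delta+\sqrt{2\delta(9/\lambda)^r}\;u\le2\delta+u/2,
$$
and so $u\le4\delta$.

*Pointwise bound.* At each site choose an orthonormal basis of $L^2(q'_m)$ that contains the constant function. The squares of its other elements, evaluated at a letter $a$, sum to $1/q'_m(a)-1$. Expanding $g$ in the product basis and applying Cauchy–Schwarz gives, for $x\in G$,
$$
\|g(x)\|^2\le u\sum_{|S|\le r}\prod_{m\in S}\Big(\frac1{q'_m(x_m)}-1\Big)\le4\delta\Big(\sum_m\frac1{P_m(x_m)}\Big)^r.
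$$
The last step uses $\sum_{|S|\le r}\prod_{m\in S}a_m\le(1+\sum_ma_m)^r$ for $a_m\ge0$.

Whatever the dependence between sites, $\mathbb E_P\sum_m1/P_m(x_m)=MA$. Since $\min(1,a)\le a^{1/r}$, we conclude that
$$
\mathbb E_P\min(1,\|g\|^2)\le MA\lambda+MA(4\delta)^{1/r}\le76\,MA\,\delta^{1/r}.\qquad\square
$$

**Lemma B.2.** *Let $q$ be the Markov distribution of memory $j$ that matches $P$ on all windows of $j+1$ sites. If $g(x)=\sum_{i=1}^ng_i(x_{i:i+j})$ with $n=M-j$, then*
$$
\mathbb E_P\min(1,\|g\|^2)\le4M^2\,\mathbb E_q\min(1,\|g\|^2).
$$

*Proof.* Draw $X\sim P$. Given $X$, draw $Y^1,\dots,Y^{n-1}$ independently, where $Y^i$ has law $q$ conditioned to agree with $X$ on sites $i+1,\dots,i+j$. Each $Y^i$ has unconditional law $q$.

For $1\le i\le n$, form a sequence $W^i$ by taking the sites before $i$ from $Y^{i-1}$, the window $i,\dots,i+j$ from $X$, and the remaining sites from $Y^i$. The window has the same law under $P$ and $q$. By the Markov property, $W^i$ also has law $q$.

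The sequence $W^i$ agrees with $Y^{i-1}$ on windows $1,\dots,i-1$, and with $Y^i$ on windows $i+1,\dots,n$. Thus
$$
g(W^i)=\sum_{l<i}g_l(Y^{i-1})+g_i(X)+\sum_{l>i}g_l(Y^i).
$$
Summing over $i$ gives
$$
g(X)=\sum_{i=1}^ng(W^i)-\sum_{i=1}^{n-1}g(Y^i).
$$
There are fewer than $2M$ terms, and $\min(1,\|\cdot\|)$ is subadditive. Minkowski's inequality completes the proof. $\square$

### B.2 Convergence rate

*Proof of Theorem 2.3.* Define
$$
e_t=\frac1{Z_t}\sum_xp(x)\,\mathbb E_t\Big(\sqrt{\ell_f(x)}-\sqrt{\ell_t(x)}\Big)^2.
$$

*Reduction to $e_t$.* For distributions $P,Q$ and any scalar $a$,
$$
\big\|\sqrt P-a\sqrt Q\big\|_2^2\ge1-\big\langle\sqrt P,\sqrt Q\big\rangle^2\ge h^2(P,Q).
$$
Taking $a=\sqrt{Z_f/Z_t}$ gives $\mathbb E_th^2(P_t,P_f)\le e_t$.

For $t\le T$ we also have $\mathbb E_th^2(P_t,P_T)\le e_t$. To see this, take $a=\sqrt{Z_T/Z_t}$, and use $\ell_T=\mathbb E_T\ell_f$ together with the convexity of $u\mapsto(\sqrt u-\sqrt{\ell_t(x)})^2$. The triangle inequality for $h$, averaged over $t$, now yields
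$$
\mathbb E\,h^2(P_T,P_f)\le\frac4T\sum_{t<T}\mathbb E\,e_t.\tag{5}
$$

*Error bound.* At a fixed design,
$$
\mathbb E_t\big(\sqrt{\ell_f}-\sqrt{\ell_t}\big)^2=2\sqrt{\ell_t}\big(\sqrt{\ell_t}-\mathbb E_t\sqrt{\ell_f}\big)\le2\,\mathrm{Var}_t\sqrt{\ell_f}\le2\ell_t.
$$
By (4), the squared derivative of $\sqrt\Psi$ is at most $\frac12\Psi\log(1/\Psi)$. The Poincaré and Jensen inequalities then give
$$
2\,\mathrm{Var}_t\sqrt{\ell_f}\le s_t^2\,\mathbb E_t[\ell_f\log(1/\ell_f)]\le s_t^2\,\ell_t\log(1/\ell_t).
$$
With $L=\log(eT/z)\ge1$, it follows that
$$
e_t\le\mathbb E_{P_t}\min\big(2,s_t^2\log(1/\ell_t)\big)\le2P_t(\ell_t<e^{-L})+2\,\mathbb E_{P_t}\min(1,Ls_t^2).\tag{6}
$$
The probability in (6) satisfies
$$
P_t(\ell_t<e^{-L})\le\min(1,e^{-L}/Z_t)\le\mathbf 1_{Z_f<z}+\frac{Z_f}{eTZ_t}.
$$
Its expectation is therefore at most $\mathbb P(Z_f<z)+1/(eT)$.

*Transfer to the generator.* By hypothesis, $f-\mu$ lies in a linear space of functions of the prescribed form. The posterior covariance matrix has its range in that space. Its spectral decomposition thus gives $Ls_t^2=\|g\|^2$, where $g$ has the same form. Lemma B.1 or B.2 yields
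$$
\mathbb E_{P_t}\min(1,Ls_t^2)\le C\big(L\,\mathbb E_{q_t}\min(1,s_t^2)\big)^{1/r}.
$$
Here $C=144MA$ in case (a). In case (b), $C=4M^2$ and we read $r=1$.

Since $\min(1,u)\le2\log(1+u)$, inequality (2) gives $\sum_{t<T}\mathbb E\,\mathbb E_{q_t}\min(1,s_t^2)\le4\xi_T$. Combining this with (5), (6) and Jensen's inequality,
$$
\mathbb E\,h^2(P_T,P_f)\le\rho_T+8C(4\varepsilon_T)^{1/r}\le\rho_T+32C\,\varepsilon_T^{1/r}.
$$
The claim about $q_T$ holds because $h^2$ is subadditive over products and does not increase under marginalization. $\square$

### B.3 Lower bounds

*Proof of Proposition 2.2.* Both parts use a set $\mathcal K$ of designs, a set $E$ disjoint from it, a design $x^\circ\in E$, and an integer $n$.

- For (a), take $\mathcal K=\{(0,\dots,0)\}$, $x^\circ=(1,\dots,1)$, $E=\{x^\circ\}$ and $n=r$.
- For (b), take $\mathcal V=\{1,\dots,A\}$ and let $\mathcal K$ be the constant sequences. Take $x^\circ=(1,2,\dots,A)$, $E=\{x:x_1=1,\ x_M=A\}$ and $n=A-1$.

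Put $\alpha=(2T)^{-1/n}$ and define $u$ by $\Psi(-u)=\alpha/2$. For large $T$ we have $u\ge2$ and $\alpha<1/4$. Set $\tau=0$, $\sigma=1$ and $f=\mu+\zeta\mathbf 1_E$. The mean is $0$ on $\mathcal K$, $-\sqrt2u$ at $x^\circ$, and $-\Lambda$ elsewhere. The claims about $Z_f$, $\xi_T$ and the order of the kernel are immediate.

As $\Lambda\to\infty$, $P_0$ tends to the distribution with relative weight $1$ on each member of $\mathcal K$ and $\alpha$ on $x^\circ$. In (a), $q_0(E)$ tends to $(\alpha/(1+\alpha))^n$. In (b), the limiting chain changes letter only from $m$ to $m+1$, between sites $m$ and $m+1$, and does so with probability $\alpha/(1+\alpha)$. Reaching $E$ requires all $n$ such changes. In both cases we can therefore fix $\Lambda$ so that
$$
q_0(E)\le\alpha^n=\frac1{2T},\qquad P_0(x^\circ)\ge\frac{4\alpha}{5|\mathcal K|}.
$$

Evaluations outside $E$ carry no information. Hence, with probability at least $1/2$ and independently of $\zeta$, no evaluation falls in $E$ and $P_T=P_0$. If also $\zeta\le0$, then (3) gives
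$$
P_f(x^\circ)\le\frac{2\Psi(-\sqrt2u)}{|\mathcal K|}\le\frac{e^{-(\sqrt2-1)u^2}\alpha}{|\mathcal K|}\le\frac{\alpha}{5|\mathcal K|}.
$$
So, with probability at least $1/4$,
$$
h^2(P_T,P_f)\ge\tfrac12\Big(\sqrt{P_0(x^\circ)}-\sqrt{P_f(x^\circ)}\Big)^2\ge\frac{\alpha}{10|\mathcal K|}.
$$
Both bounds follow from $\alpha\ge T^{-1/n}/2$. $\square$

## C Theoretical Analysis for Reverse Search

In Sections C.1–C.3, $M$ is sufficiently large. We write $|x|$ for the number of ones in $x$.

### C.1 Auxiliary results

Both traps contain a set of candidates, each of which looks poor beforehand, although one is far better than the rest.

**Lemma C.1.** *Let $(g_x)_{x\in\mathcal C}$ be a centered Gaussian vector with unit variances and pairwise correlations at most $3/4$. Let $x^*$ be its maximizer, and put*
$$
b=\mathbb E\,g_{x^*},\qquad\tau=b+b^{1/4},\qquad\sigma^2=b^{-5/4},\qquad\kappa=e^{-b^2/8},\qquad\ell(x)=\Psi\Big(\frac{g_x-\tau}\sigma\Big).
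$$
*If $b$ exceeds an absolute constant, then $\mathbb E\,\ell(x)\le\kappa^2$ for every $x\in\mathcal C$. Moreover, with probability $1-\mathcal O(b^{-1/4})$,*
$$
\ell(x^*)\ge\kappa^{1/2},\qquad\sum_{x\ne x^*}\ell(x)\le3^{-b^{1/4}/2}\,\ell(x^*).\tag{7}
$$

*Proof.* Since $\sigma\le1$, we have $\mathbb E\,\ell(x)=\Psi(-\tau/\sqrt{1+\sigma^2})\le e^{-b^2/4}=\kappa^2$.

With probability at least $1-2e^{-\sqrt b/8}$, we have $|g_{x^*}-b|\le b^{1/4}/2$. On this event, $(\tau-g_{x^*})/\sigma$ lies between $\frac12b^{7/8}$ and $\frac32b^{7/8}$. Writing $\Delta_x=g_{x^*}-g_x$, we obtain from (3) that
$$
\ell(x^*)\ge e^{-\mathcal O(b^{7/4})}\ge\kappa^{1/2},\qquad \ell(x)\le e^{-b^{3/2}\Delta_x/2}\,\ell(x^*).\tag{8}
$$

Now let $\nu(x)\propto e^{\eta g_x}$ with $\eta=b^{5/4}$, and let $R$ be the correlation matrix. Gaussian integration by parts gives
$$
b\ge\mathbb E\sum_x\nu(x)g_x=\eta\,\mathbb E\sum_{x,x'}\nu(x)\nu(x')(1-R_{xx'})\ge\frac\eta4\,\mathbb E\Big[1-\sum_x\nu(x)^2\Big]\ge\frac\eta4\,\mathbb E[1-\nu(x^*)].
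$$
By Markov's inequality, $\nu(x^*)\ge3/4$ with probability at least $1-16b^{-1/4}$. In that case $\sum_{x\ne x^*}e^{-\eta\Delta_x}\le1/3$. For $n=b^{1/4}/2\ge1$, it follows that $\sum_{x\ne x^*}e^{-n\eta\Delta_x}\le3^{-n}$. Together with (8), this proves (7). $\square$

**Lemma C.2.** *Consider instances on $\{0,1\}^M$ with an additive kernel, $k(x,x)\le M$, $\sigma^{-2}=\mathcal O(M)$ and $|\tau|=\mathcal O(\sqrt M)$. Suppose that some fixed design $x'$ has $f(x')\sim\mathcal N(0,1)$ and $\log(1/p(x'))=\mathcal O(M^2)$. If*
$$
\sum_mP_f(x_m\ne x_m^*)\to0\quad\text{in probability},\tag{9}
$$
*then the instances are easy.*

*Proof.* By (9) and a union bound, $P_f(x^*)\to1$ and $q_f(x^*)\to1$.

With probability at least $1-e^{-M/2}$, we have $f(x')\ge-\sqrt M$. On this event, (3) gives $Z_f\ge p(x')\ell_f(x')\ge z$ for a deterministic $z=e^{-\mathcal O(M^2)}$. At $T=M^6$ we have $\xi_T=\mathcal O(M\log M)$. Theorem 2.3(a) with $r=1$ then gives $\mathbb E\,h^2(q_T,q_f)=\mathcal O(\log M/M)$. Hence $q_T(x^*)\to1$. $\square$

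Both constructions take $\tau$, $\sigma$ and $\kappa$ from Lemma C.1. Since $b\le\sqrt{2M}$, the conditions on $\tau$ and $\sigma$ in Lemma C.2 hold.

We work with weights $w\propto p\ell_0$ and $w_f\propto p\ell_f$, scaled by the same constant so that $\mathbb E\,w_f=w$. Up to an additive constant, $\mathcal L_0(q)$ equals
$$
F(q)=H(q)+\mathbb E_q\log w.
$$

### C.2 A trap for every small family

*Proof of Theorem 2.1.* We choose a set of candidates on which no member of $\mathcal Q$ can concentrate while keeping high entropy.

*Candidate set.* There are at least $2^M/(M+1)$ sequences with $|x|=M/2$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ sequences. A greedy choice therefore gives a set $\mathcal C_0$ of $\lceil2e^{M/9}\rceil$ sequences with $|x|=M/2$ and pairwise distances at least $M/4$. Form $\mathcal C$ by keeping each of them independently with probability $1/2$.

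Put $K=2M^2\log(4|\mathcal Q|)$. For each $q\in\mathcal Q\setminus\{\delta_0\}$, let $q'=q(\cdot\mid x\ne0)$, and let $S_q=\{x:q'(x)\le1/K\}$. Since $\sum_{x\in S_q}q'(x)^2\le1/K$, Hoeffding's inequality shows that
$$
q'(S_q\cap\mathcal C)-q'\big(S_q\cap(\mathcal C_0\setminus\mathcal C)\big)\le1/M\tag{10}
$$
fails with probability at most $e^{-K/(2M^2)}=1/(4|\mathcal Q|)$. Also $|\mathcal C|\ge|\mathcal C_0|/2$ with probability at least $1/2$. We can thus fix $\mathcal C$ such that $|\mathcal C|\ge e^{M/9}$ and (10) holds for every $q$.

By (10), the mass $a=q'(S_q)$ is at most $2q'(\mathcal C^c)+1/M$. The points outside $S_q$ contribute at most $\log K$ to $H(q')$. The points in $S_q$ contribute at most $a\log(2^M/a)$. Hence
$$
H(q')\le\log K+2M\,q'(\mathcal C^c)+2.\tag{11}
$$

*Landscape.* Let $p$ be uniform, and let
$$
f(x)=\mu(x)+g_x,\qquad g_x=\sqrt{2/M}\,\langle\theta,x\rangle,\qquad\theta\sim\mathcal N(0,I_M).
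$$
On $\mathcal C$, the variables $g_x$ have unit variance and correlations at most $3/4$, so Lemma C.1 applies. Sudakov's inequality gives $b\ge c_1\sqrt M$ for an absolute constant $c_1\in(0,1]$. Set $c=c_1^2/32$, so that $\kappa\le e^{-4cM}$.

Set $\mu=0$ on $\mathcal C$. Choose $\mu(0)$ so that $\ell_0(0)=\kappa$. At every other design, choose $\mu(x)$ so that $\ell_0(x)=\kappa^2e^{-2M}$. With $w=\ell_0/\kappa$, we have
$$
w(0)=1,\qquad w\le\kappa\ \text{ on }\mathcal C,\qquad w=\kappa e^{-2M}\ \text{ elsewhere}.
$$

*VSD is trapped.* Suppose that $q\in\mathcal Q$ has $F(q)\ge F(\delta_0)=0$ and $\alpha=1-q(0)>0$. By (11),
$$
0\le F(q)=H_2(\alpha)+\alpha\big(H(q')+\mathbb E_{q'}\log w\big)\le\alpha\Big(\log\frac e\alpha+\log K+2+\log\kappa\Big).
$$
Thus $\alpha\le e^3K\kappa\le e^{-2cM}$.

The value $f(0)$ is deterministic, so evaluating $0$ leaves the posterior unchanged. The same bound on $\alpha$ therefore holds in every round until another design is drawn. The probability that this happens within $e^{cM}$ evaluations is at most $e^{-cM}$. Until then, $q_t(x^*)\le e^{-2cM}$.

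*The instances are easy.* By (7), with probability $1-o(1)$ we have $w_f(x^*)\ge\kappa^{-1/2}\ge e^{2cM}$, and the other candidates have total weight at most $3^{-b^{1/4}/2}w_f(x^*)$. Also $w_f(0)=1$. The remaining designs have expected total weight at most $2^Me^{-2M}$, so their total weight is at most $1$ with probability $1-o(1)$.

On these events, $1-P_f(x^*)=o(1/M)$. This gives (9), and Lemma C.2 applies with any $x'\in\mathcal C$. $\square$

**Remark C.1.** The construction has three useful variants.

1. *Zero mean.* Set $\mu=0$ everywhere. Keep the same function $w$, and choose $p\propto w/\ell_0$ using the new $\ell_0$. Then $w_f$ is unchanged on $\mathcal C\cup\{0\}$, and its expectation is unchanged elsewhere. Since $\ell_0\ge\Psi(-\tau/\sigma)$, we have $\log(1/p)=\mathcal O(M^2)$ on $\mathcal C$. The whole proof still applies. These instances satisfy every assumption of the GP theorem of Steinberg et al. (2025) except representability of $P_t$.

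2. *Additional exploration.* Replace $g_x$ by $g_x\mathbf 1_{\mathcal C}(x)$, and choose $\mu$ to preserve $\ell_0$. The kernel is no longer additive, but still has rank at most $M$, and $P_f$ still concentrates on $x^*$. Only evaluations in $\mathcal C$ are informative, and $p(\mathcal C)\le e^{-M/2}$. The trap therefore survives if any of the evaluations are replaced by uniform draws. Proposition 2.3 still gives a polynomial bound, since $J\le M\log2+\log(1/\kappa)=\mathcal O(M)$.

3. *A nonempty noiseless level set.* Take $\tau=b-b^{1/4}$ instead. The bound $\ell_0\le\kappa^2$ on $\mathcal C$ still holds, so VSD still evaluates only $0$. We no longer claim that $P_f$ concentrates on one design. With probability $1-o(1)$ we now have $f(x^*)>\tau$, yet none of the first $e^{cM}$ observations exceeds $\tau$.

### C.3 An additive trap

*Proof of Theorem 2.2.* Let $\mathbf e_m$ be the sequence with a single one at site $m$. Let $g_2,\dots,g_M$ be independent standard normals. Apply Lemma C.1 to them, with $\mathcal C=\{\mathbf e_2,\dots,\mathbf e_M\}$. Then $\kappa\to0$, and $\kappa\ge M^{-1/4}$ because $b^2\le2\log M$.

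Define $y_\circ<\tau$ by $\Psi((y_\circ-\tau)/\sigma)=\kappa$, and set
$$
p(x)\propto\kappa^{-2|x|},\qquad f(x)=\Lambda(1-|x|)+y_\circ x_1+\sum_{m\ge2}g_mx_m.
$$
The prior favors mutations, but the landscape tolerates at most one.

*Weights.* Take $w(x)=\kappa^{1-2|x|}\ell_0(x)$. Then $w(\mathbf e_1)=1$, and $w\le\kappa$ at $0$ and on $\mathcal C$. For $n=|x|\ge2$, (3) gives
$$
\ell_0(x)\le\exp\Big(-\frac{\Lambda^2(n-1)^2}{2(n+1)}\Big)\le e^{-\Lambda^2(n-1)/6}.
$$
Using $\kappa^{-2n}\le M^{n-1}$ and $\Lambda\ge M^2$, we obtain
$$
w(x)\le\kappa\,e^{-\Lambda^2(n-1)/7}\le\kappa\,e^{-M^2\binom n2}.\tag{12}
$$

*Every maximizer favors $\mathbf e_1$.* Let $q$ maximize $F$ over product distributions, and put $a_m=q(x_m=1)$. Let $u=\sum_ma_m-\max_ma_m$. By $H_2(a)\le2\sqrt a$ and Cauchy–Schwarz,
$$
H(q)\le\log2+2\sqrt{Mu}.
$$
By independence,
$$
\mathbb E_q\binom{|x|}2=\frac12\sum_ma_m\sum_{m'\ne m}a_{m'}\ge\frac{u^2}2.
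$$
Since $F(q)\ge F(\delta_{\mathbf e_1})=0$, the bounds on $w$ give
$$
(1-q(\mathbf e_1))\log(1/\kappa)\le\log2+2\sqrt{Mu}-\tfrac12(Mu)^2\le\log2+\tfrac32.
$$
Hence $q(\mathbf e_1)\ge1/2$.

*VSD is trapped.* Fix $m\ge2$. As a function of $a_m$, the objective $F$ is $H_2(a_m)$ plus an affine function. Optimality therefore requires
$$
\log\frac{a_m}{1-a_m}=\mathbb E_q[\log w\mid x_m=1]+\mathbb E_q[-\log w\mid x_m=0].
$$
Recall that $w\le1$ everywhere. Given $x_m=1$, the design $\mathbf e_1+\mathbf e_m$ has probability at least $1/2$. By (12), the first term is at most $-\Lambda^2/14$. Since $q(x_m=0)\ge1/2$ and $F(q)\ge0$, the second term is at most $2\,\mathbb E_q[-\log w]\le2H(q)\le2M$. Thus
$$
q\big(\mathcal X\setminus\{0,\mathbf e_1\}\big)\le Me^{2M-\Lambda^2/14}\le e^{-\Lambda^2/15}.
$$
Both $f(0)$ and $f(\mathbf e_1)$ are deterministic. As before, the posterior is unchanged until another design is drawn. This happens within $e^{\Lambda^2/16}$ evaluations with probability at most $e^{-\Lambda^2/240}$.

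*The instances are easy.* By (7), with probability $1-o(1)$ we have $w_f(x^*)\ge\kappa^{-1/2}\to\infty$, and the other candidates have total weight $o(w_f(x^*))$. Also $w_f(0)+w_f(\mathbf e_1)\le2$. All of these designs are within Hamming distance two of $x^*$.

By (12) and Markov's inequality, the designs with $|x|\ge2$ have total weight at most $e^{-M}$ with probability $1-o(1)$. This gives (9). Finally, $\log(1/p)=\mathcal O(M\log M)$ everywhere, so Lemma C.2 applies with $x'=\mathbf e_2$. $\square$

### C.4 Optimism and convexity

*Proof of Proposition 2.1.* The ELBO, $\sum_xq\log(p\ell/q)$, is jointly concave in $(q,\ell)$. If $\mathcal Q$ is convex, its maximum over $\mathcal Q$ is therefore concave in $\ell$. Jensen's inequality gives $\mathbb E_t\max_{\mathcal Q}\mathcal L_f\le\mathcal L_t(q_t)$. Subtracting $\mathbb E_t\mathcal L_f(q_t)$ from both sides gives (1).

Now suppose that $\mathcal Q$ is not convex. Since it is closed, some $\bar q\notin\mathcal Q$ lies in the relative interior of its convex hull. On that hull, define the concave function
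$$
\bar H(q)=\max\Big\{\sum_i\lambda_iH(q^i):\ q=\sum_i\lambda_iq^i\text{ is a convex combination of members of }\mathcal Q\Big\}.
$$
The maximum is attained, because the convex hull of the compact set $\{(q,H(q)):q\in\mathcal Q\}$ is compact.

Take an optimal representation of $\bar q$ with positive weights, and a supergradient $-u$ of $\bar H$ at $\bar q$. For every $q\in\mathcal Q$,
$$
H(q)+\langle u,q\rangle\le\bar H(\bar q)+\langle u,\bar q\rangle=\sum_i\lambda_i\big(H(q^i)+\langle u,q^i\rangle\big).
$$
So every $q^i$ maximizes the left side over $\mathcal Q$. Since $\bar q\notin\mathcal Q$, two of them are distinct, say $q^1$ and $q^2$.

Choose $\mu$ so that $\log(p\ell_\mu)-u$ is constant. Then $q^1$ and $q^2$ both maximize $\mathcal L_\mu$. Let $f(x)=\mu(x)+\alpha\zeta_x$, with independent standard normals $\zeta_x$. The function $\log\Psi$ has positive derivative and bounded second derivative. Hence there are constants $d_x>0$ such that
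$$
\log\ell_f(x)=\log\ell_\mu(x)+\alpha d_x\zeta_x+\mathcal O(\alpha^2\zeta_x^2),\qquad\log\ell_0(x)=\log\ell_\mu(x)+\mathcal O(\alpha^2).
$$
Choosing the better of $q^1$ and $q^2$ for each $f$ gives
$$
\mathbb E\max_{\mathcal Q}\mathcal L_f-\max_{\mathcal Q}\mathcal L_0\ge\frac\alpha2\,\mathbb E\Big|\sum_x\big(q^1(x)-q^2(x)\big)d_x\zeta_x\Big|-\mathcal O(\alpha^2).
$$
This is positive for small $\alpha>0$, so the optimism inequality fails. $\square$

## D Reverse Search with Posterior Samples

*Proof of Proposition 2.3.* The excess divergence in round $t$ is $R_t=\max_{\mathcal Q}\mathcal L_f-\mathcal L_f(q_t)$. Given the data, $f$ and $\tilde f_t$ are independent and have the same law. Therefore
$$
\mathbb ER_t=\mathbb E\big[\mathcal L_{\tilde f_t}(q_t)-\mathcal L_f(q_t)\big]=\mathbb E\big[\log\ell_{\tilde f_t}(X_t)-\log\ell_f(X_t)\big].
$$

Put $\Delta_t=(\tilde f_t-f)/\sigma$. By (4), the function $\sqrt{-2\log\Psi}$ is $1$-Lipschitz. Hence, at every design,
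$$
\log\ell_{\tilde f_t}-\log\ell_f\le\sqrt{-2\log\ell_{\tilde f_t}}\;|\Delta_t|+\Delta_t^2/2.
$$
Since $\mathrm{KL}(q_t\|p)\ge0$, we have $\mathbb E[-\log\ell_{\tilde f_t}(X_t)]\le J$. By Cauchy–Schwarz, it suffices to show that $\frac1T\sum_{t<T}\mathbb E\Delta_t(X_t)^2\le D_T$.

Given the data, $\Delta_t(x)\sim\mathcal N(0,2s_t^2(x))$ for each fixed $x$. Let $\beta=2\log(A^MT)$. By (3), $\mathbb E(\zeta^2-\beta)_+\le2e^{-\beta/2}$. Thus
$$
\mathbb E\Delta_t(X_t)^2\le2\beta\,\mathbb Es_t^2(X_t)+\sum_x\mathbb E\big(\Delta_t(x)^2-2\beta s_t^2(x)\big)_+\le2\beta\,\mathbb Es_t^2(X_t)+\frac{4v}T.
$$
Finally, $s_t^2\le(1+v)\log(1+s_t^2)$. Summing over $t$ and applying (2) completes the proof. $\square$
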